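\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\calE{\mathcal{E}}
\newcommand\calA{\mathcal{A}}
\newcommand\calP{\mathcal{P}}
\newcommand\strat{\mathcal{S}}
\newcommand\R{\mathbb{R}}

\title{Discrete Mean Field Games: Existence of Equilibria by Shooting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Doncel, Gast and Gaujal proved that a discounted continuous time mean
  field game with finitely many states and actions has an equilibrium in
  mixed strategies if its rates are Lipschitz-continuous and its costs are
  continuous in the population distribution. We give a short proof of this
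  theorem that uses neither set-valued maps nor a fixed point theorem in
  infinite dimension. We guess the initial value of the Bellman equation
  and solve a smoothed version of the equilibrium equations forward in
  time. A guess that is too high stays too high, and a guess that is too
  low stays too low, so the intermediate value theorem on a cube
  (Poincar\'e--Miranda) provides a correct one. A single passage to the
  limit then gives an equilibrium. Under the same assumptions, the proof
  also covers finite horizons.
\end{abstract}

\section{Introduction}

The theory of mean field games, which goes back to Lasry and Lions
\cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes the
strategic behavior of a large population of small players. When the state
space is finite, an equilibrium couples two ordinary differential
equations. The \emph{Kolmogorov equation} moves the population forward in
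time, and the \emph{Bellman equation} computes the optimal cost of a player
backward in time.

Gomes, Mohr and Souza studied such games in discrete time \cite{GMS10} and
in continuous time \cite{GMS13}. In \cite{GMS13} the cost is uniformly
convex in the control. The optimal control is then unique, and an
equilibrium is found as a fixed point in a set of Lipschitz trajectories.

Doncel, Gast and Gaujal \cite{DGG} consider finite action sets, where
optimal actions need not be unique, and rates that depend on the
population. Their main result, \cite[Theorem~1]{DGG}, is that a discounted
game with Lipschitz rates and continuous costs has an equilibrium. They
apply an infinite dimensional Kakutani theorem to a best response
correspondence between trajectories. To do so, they show that trajectories
and costs are weakly continuous in the strategies and that best responses
exist. They then obtain convex values from a linear program over
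occupation measures, and check that the graph is closed. For finite
horizons and compact action sets, Cecchin and Fischer \cite{CF} use Ky
Fan's theorem for set-valued maps, and Averboukh \cite{Av} uses a fixed
point argument based on control measures. For entropy-regularized games
with Lipschitz data, existence has been derived from Schauder's theorem
over a finite horizon \cite{EFCK}, and from a contraction when the discount
rate is large \cite{YAB}. In all these continuous time proofs, the unknown
of the fixed point problem lives in a function space.

We prove the theorem of \cite{DGG}, under its original assumptions, by
searching for a point in a cube whose dimension is the number of states.
This point is the initial value of the Bellman equation. Once it is chosen,
and once the data and the choice of actions are smoothed, both equations
can be solved forward together. The key observation is that a player in
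the most expensive state can only gain by jumping. As a result, the forward
Bellman equation points out of every face of a large cube. This is the
sign condition of the Poincar\'e--Miranda theorem, the form of Brouwer's
theorem that generalizes the intermediate value theorem.

The proof never constructs a best response to an arbitrary population, so
none of the intermediate results of \cite{DGG} listed above is needed. What
we keep from \cite{DGG} is the pair of compactness tools (Arzel\`a--Ascoli
for trajectories, weak compactness for strategies). We use them once, to
remove the smoothing and to let the horizon grow.

The individual ingredients are classical. The verification argument is the
usual one of dynamic programming, see \cite{GMS13,Av}. Our smoothing is the
logit rule \cite{MP}, which is used for these games in \cite{EFCK,YAB};
existence proofs by vanishing regularization appear, for diffusions, in
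\cite{BWYZ}. Shooting is a standard method for boundary value problems (see
\cite{HL} for systems), and the use of an outward vector field to trap a
trajectory is Wa\.zewski's idea \cite{Wa}. The initial value of the Bellman
equation is the central object of \cite{Av}, where it is characterized
through viability and attainability, and an initial value formulation of
games on graphs is given in \cite{FXZ}. Our contribution is the way these
ideas combine into an existence proof, which to our knowledge is new.

Section~\ref{sec:cont} recalls the model and contains the whole proof of
the theorem. The two short sections that follow treat the other settings of
\cite{DGG}: the finite horizon in Section~\ref{sec:finite} and discrete time
in Section~\ref{sec:sync}. We do not revisit the results of \cite{DGG} on
the convergence of $N$-player games.

\section{Discrete Mean Field Games in Continuous Time}
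\label{sec:cont}

\subsection{Notations and Definitions}

\paragraph{States, actions and strategies}
The states form the set $\calE=\{1,\dots,E\}$ and the actions form a finite
set $\calA$. We write $\calP(\calE)$ and $\calP(\calA)$ for the
corresponding probability simplices. A \emph{strategy} is a measurable map
$\pi:\R^+\to\calP(\calA)^E$, where $\pi_{ia}(t)$ is the probability of
playing $a$ in state $i$ at time $t$. Let $\strat$ be the set of
strategies.

\paragraph{Rates and costs}
When the population has distribution $m\in\calP(\calE)$, a player who plays
$a$ in state $i$ pays $c_{ia}(m)$ per unit of time and jumps to $j\ne i$ at
rate $Q_{ija}(m)\ge0$. The diagonal terms are fixed by
$\sum_jQ_{ija}(m)=0$. The assumption of \cite{DGG} is the following.
\begin{itemize}
\item[(A1)] Each $Q_{ija}$ is Lipschitz-continuous and each $c_{ia}$ is
  continuous on $\calP(\calE)$.
\end{itemize}
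An initial distribution $m_0$ and a discount rate $\beta>0$ are given. If
the population plays $\pi$, its distribution $m=m^\pi$ is the unique
absolutely continuous solution of
\begin{equation}
  \label{eq:K}
  \dot m_j=\sum_{i,a}m_i\,\pi_{ia}\,Q_{ija}(m),\qquad m(0)=m_0 .
\end{equation}
A single player who uses $\sigma\in\strat$ against this population has a
law $x(t)\in\calP(\calE)$ and a cost given by
\begin{equation}
  \label{eq:x}
  \dot x_j=\sum_{i,a}x_i\,\sigma_{ia}\,Q_{ija}(m),\qquad
  V(\sigma,\pi)=\int_0^\infty e^{-\beta t}
  \sum_{i,a}x_i\,\sigma_{ia}\,c_{ia}(m)\,dt .
\end{equation}
Her initial law $x(0)$ can be $m_0$ or any other fixed distribution; it
plays no role in our construction.

\begin{definition}[Mean Field Equilibrium]
  A strategy $\pi$ is a mean field equilibrium if
  $V(\pi,\pi)\le V(\sigma,\pi)$ for all $\sigma\in\strat$.
\end{definition}

\paragraph{Bellman equation}
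For $m\in\calP(\calE)$ and $v\in\R^E$, set
\begin{align*}
  H_i(m,v)&=\min_{a}\Big(c_{ia}(m)+\sum_jQ_{ija}(m)v_j\Big),\\
  g_{ia}(m,v)&=c_{ia}(m)+\sum_jQ_{ija}(m)v_j-H_i(m,v).
\end{align*}
We call $g_{ia}$ the \emph{regret} of action $a$ in state $i$. It is
non-negative, and $\min_ag_{ia}=0$. The Bellman equation is
\begin{equation}
  \label{eq:B}
  \dot v_i=\beta v_i-H_i(m,v),\qquad i\in\calE .
\end{equation}

\subsection{Existence of Mean Field Equilibrium}

\begin{theorem}[Doncel, Gast and Gaujal \cite{DGG}]
  \label{thm:main}
  Under (A1), the discounted game has a mean field equilibrium, for every
  $m_0\in\calP(\calE)$ and every $\beta>0$.
\end{theorem}

We derive the theorem from two propositions. The first one says that it is
enough to solve \eqref{eq:K} and \eqref{eq:B} with zero regret.

\begin{proposition}[Verification]
  \label{prop:verif}
  Assume (A1). Let $\pi\in\strat$, let $m=m^\pi$, and let $v$ be a bounded
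  solution of \eqref{eq:B} on $\R^+$. If $\pi_{ia}\,g_{ia}(m,v)=0$ almost
  everywhere for all $i,a$, then $\pi$ is a mean field equilibrium.
\end{proposition}

The second one solves these equations with small regret on a bounded
interval.

\begin{proposition}[Shooting]
  \label{prop:shoot}
  Assume that the rates and the costs are Lipschitz-continuous and that
  $|c_{ia}(m)|<\beta R$ for all $i,a,m$. Let $K=[-R,R]^E$. For all
  $T,\varepsilon>0$, there is a continuous map
  $(m,v,\pi):[0,T]\to\calP(\calE)\times K\times\calP(\calA)^E$ that
  satisfies \eqref{eq:K}, \eqref{eq:B}, $v(T)=0$ and
  $\pi_{ia}\,g_{ia}(m,v)\le\varepsilon$ for all $i,a$.
\end{proposition}

Our only topological tool is the Poincar\'e--Miranda theorem \cite{Mi}:
\emph{a continuous map $f:K\to\R^E$ has a zero if, for every $i$, $f_i$ is
  positive on the face $\xi_i=R$ and negative on the face $\xi_i=-R$.} This
is immediate from Brouwer's theorem. Indeed, the map that sends $\xi$ to the
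point of $K$ nearest to $\xi-f(\xi)$ has a fixed point. The signs prevent
this point from lying on a face, so it is a zero of $f$.

\subsection{Proofs}
\label{sec:proofs}

\subsubsection{Proof of Proposition~\ref{prop:verif}}

Let $\sigma\in\strat$. By \eqref{eq:x} and \eqref{eq:B}, almost everywhere,
\begin{equation}
  \label{eq:derivative}
  \frac{d}{dt}\big(e^{-\beta t}x\cdot v\big)
  =e^{-\beta t}\sum_{i,a}x_i\sigma_{ia}\Big(\sum_jQ_{ija}v_j-H_i\Big)
  =e^{-\beta t}\sum_{i,a}x_i\sigma_{ia}\,(g_{ia}-c_{ia}).
\end{equation}
Since $v$ is bounded, integrating over $\R^+$ gives
\[
  V(\sigma,\pi)=x(0)\cdot v(0)
  +\int_0^\infty e^{-\beta t}\sum_{i,a}x_i\,\sigma_{ia}\,g_{ia}(m,v)\,dt .
\]
The integral is non-negative, and it vanishes for $\sigma=\pi$. \qed

\subsubsection{Proof of Proposition~\ref{prop:shoot}}

\textbf{The forward system.} On $\calP(\calE)\times K$, define the
Lipschitz functions
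\[
  p_{ia}(m,v)=\frac{e^{-g_{ia}(m,v)/\varepsilon}}
  {\sum_be^{-g_{ib}(m,v)/\varepsilon}} .
\]
One term of the denominator equals $1$, so
$p_{ia}g_{ia}\le g_{ia}e^{-g_{ia}/\varepsilon}\le\varepsilon$. For
$m,v\in\R^E$, let $\bar m$ be the point of $\calP(\calE)$ nearest to $m$,
and let $\bar v$ be the point of $K$ nearest to $v$. Given a guess
$\xi\in K$, we solve
\[
  \dot m_j=\sum_{i,a}m_i\,p_{ia}(\bar m,\bar v)\,Q_{ija}(\bar m),\qquad
  \dot v_i=\beta\bar v_i-H_i(\bar m,\bar v),\qquad
  (m,v)(0)=(m_0,\xi).
\]
The right-hand side is locally Lipschitz with at most linear growth. Hence
there is a unique solution on $[0,T]$, and it depends continuously on
$\xi$. Along this solution, the first equation is the Kolmogorov equation
of the time-dependent rate matrix $(\sum_ap_{ia}Q_{ija})_{i,j}$. Therefore
$m(t)\in\calP(\calE)$ and $\bar m=m$.

\medskip\noindent
\textbf{Choice of the guess.} Suppose that $v_i\ge R$ at some time. Then
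$\bar v_i=R$, and for every action $a$,
\[
  \sum_jQ_{ija}(m)\,\bar v_j=\sum_{j\ne i}Q_{ija}(m)\,(\bar v_j-R)\le0 .
\]
This gives $H_i(m,\bar v)<\beta R$, that is, $\dot v_i>0$. If $v_i\le-R$,
the sums $\sum_jQ_{ija}(m)\bar v_j$ are non-negative, so
$H_i(m,\bar v)>-\beta R$ and $\dot v_i<0$. Thus
\begin{equation}
  \label{eq:trap}
  \text{once $v_i\ge R$ (resp.\ $v_i\le-R$), this remains true up to time $T$.}
\end{equation}
In particular, the map $\xi\mapsto v(T)$ satisfies the sign conditions of
the Poincar\'e--Miranda theorem, and some guess gives $v(T)=0$. For this
guess, \eqref{eq:trap} shows that $v$ never leaves $K$, so that $\bar v=v$.
It remains to set $\pi(t)=p(m(t),v(t))$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

Fix $R$ such that $|c_{ia}|<\beta R$ on $\calP(\calE)$ for all $i,a$, and
let $K=[-R,R]^E$. By the Weierstrass theorem, there are polynomial costs
$c^n$ that satisfy the same bound and converge uniformly to $c$ on
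$\calP(\calE)$. The associated functions $H^n$ and $g^n$ converge uniformly
to $H$ and $g$. Apply Proposition~\ref{prop:shoot} with the costs $c^n$,
$T=n$ and $\varepsilon=1/n$. We obtain $(m^n,v^n,\pi^n)$, which we keep
constant after time $n$. For $t\le n$,
\begin{gather*}
  m^n_j(t)=m_{0,j}+\sum_{i,a}\int_0^tm^n_i\,Q_{ija}(m^n)\,\pi^n_{ia}\,ds,\\
  v^n_i(t)=v^n_i(0)+\int_0^t\big(\beta v^n_i-H^n_i(m^n,v^n)\big)\,ds,\qquad
  0\le\int_0^tg^n_{ia}(m^n,v^n)\,\pi^n_{ia}\,ds\le\frac tn .
\end{gather*}

The paths $(m^n,v^n)$ stay in the compact set $\calP(\calE)\times K$, so
they have a common Lipschitz constant. By the Arzel\`a--Ascoli theorem, a
subsequence converges to a path $(m,v)$, uniformly on bounded intervals.
The set $\strat$ is bounded, closed and convex in the Hilbert space
$L^2(e^{-\beta t}dt)$, so along a further subsequence $\pi^n$ converges
weakly to some $\pi\in\strat$.

If continuous functions $\varphi_n$ converge uniformly to $\varphi$ on
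$[0,t]$, then
\[
  \int_0^t\varphi_n\pi^n_{ia}\,ds
  =\int_0^t(\varphi_n-\varphi)\pi^n_{ia}\,ds+\int_0^t\varphi\,\pi^n_{ia}\,ds
  \longrightarrow\int_0^t\varphi\,\pi_{ia}\,ds .
\]
We can therefore pass to the limit in the three relations above. The first
one gives \eqref{eq:K}, that is, $m=m^\pi$. The second one shows that the
bounded function $v$ solves \eqref{eq:B}. The third one gives
$\pi_{ia}\,g_{ia}(m,v)=0$ almost everywhere, because this function is
non-negative. By Proposition~\ref{prop:verif}, $\pi$ is a mean field
equilibrium. \qed

\begin{remark}[Continuous rates]
  If the rates are only continuous, \eqref{eq:K} may have several
  solutions. The proof still yields a strategy $\pi$ and one solution $m$
  of \eqref{eq:K} such that $\pi$ minimizes the cost in \eqref{eq:x}
  against $m$, as \cite{CF} obtain for finite horizons. It suffices to
  approximate, together with the costs, the off-diagonal rates by positive
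  parts of polynomials, and to adjust the diagonal so that rows sum to
  zero. The limit and the verification only use the continuity of $Q$.
\end{remark}

\section{Finite Horizon Case}
\label{sec:finite}

Let the game now stop at a time $T<\infty$, with the undiscounted cost
$V(\sigma,\pi)=\int_0^T\sum_{i,a}x_i\sigma_{ia}c_{ia}(m)\,dt$.

\begin{theorem}
  Under (A1), the finite horizon game has a mean field equilibrium.
\end{theorem}

\begin{proof}
  The cost $V$ is the discounted cost on $[0,T]$ for $\beta=1$ and the
  time-dependent costs $e^tc_{ia}(m)$. Define $H$ and $g$ with these costs,
  and take $R>e^T\max|c_{ia}|$. The proof of Proposition~\ref{prop:shoot}
  applies unchanged to the costs $e^tc^n_{ia}(m)$: the forward system is
  now continuous in $t$ and, uniformly in $t$, locally Lipschitz in
  $(m,v)$. Let $n\to\infty$ as above, with $\varepsilon=1/n$ and $T$ fixed.
  The limit satisfies \eqref{eq:K}, \eqref{eq:B} and $\pi_{ia}g_{ia}=0$
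  almost everywhere on $[0,T]$, and $v(T)=0$. Integrating
  \eqref{eq:derivative} over $[0,T]$ shows that
  $V(\sigma,\pi)\ge x(0)\cdot v(0)=V(\pi,\pi)$ for all $\sigma$.
\end{proof}

\section{Synchronous Players}
\label{sec:sync}

In discrete time, a finite horizon game is already finite dimensional and
no shooting is needed. We include a proof for completeness only. It is the
usual projection argument for variational inequalities \cite{HS}; see
\cite{GMS10,SBR} for other existence results in discrete time.

The rates are replaced by transition probabilities $P_{ija}(m)$, and a
strategy is a sequence $\pi(t)\in\calP(\calA)^E$. The population evolves by
$m_j(t+1)=\sum_{i,a}m_i(t)\pi_{ia}(t)P_{ija}(m(t))$. The law of a player
who uses $\sigma$ evolves by
$x_j(t+1)=\sum_{i,a}x_i(t)\sigma_{ia}(t)P_{ija}(m(t))$. Up to a constant
factor, her cost is
\[
  V(\sigma,\pi)=\sum_{t=0}^T\delta^t\sum_{i,a}x_i(t)\sigma_{ia}(t)c_{ia}(m(t)),
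\]
where $0<\delta\le1$, and $\delta<1$ if $T=\infty$.

\begin{theorem}
  If $P$ and $c$ are continuous, the synchronous game has a mean field
  equilibrium, over a finite horizon or a discounted infinite horizon.
\end{theorem}

\begin{proof}
  Let $T<\infty$. Given $\pi$, compute $m$ forward. Then compute $v$
  backward from $v(T+1)=0$, by requiring that the regrets
  \[
    g_{ia}(t)=c_{ia}(m(t))+\delta\sum_jP_{ija}(m(t))\,v_j(t+1)-v_i(t)
  \]
  satisfy $\min_ag_{ia}(t)=0$. They are continuous in $\pi$. By Brouwer's
  theorem, there is a $\pi$ such that each $\pi_i(t)$ is the point of
  $\calP(\calA)$ nearest to $\pi_i(t)-g_i(t)$. This means that
  $g_i(t)\cdot(\rho-\pi_i(t))\ge0$ for all $\rho\in\calP(\calA)$, so
  $\pi_{ia}(t)g_{ia}(t)=0$.

  If $\delta<1$, then $|v_i(t)|\le\max|c_{ia}|/(1-\delta)$ for every
  horizon. A diagonal extraction as $T\to\infty$ then gives sequences
  $(m,v,\pi)$ that satisfy the same relations for all $t\ge0$, with $v$
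  bounded. In both cases, a telescoping sum gives
  \[
    V(\sigma,\pi)=x(0)\cdot v(0)
    +\sum_{t=0}^T\delta^t\sum_{i,a}x_i(t)\sigma_{ia}(t)g_{ia}(t),
  \]
  which is minimal for $\sigma=\pi$.
\end{proof}

\section{Conclusions}

For games with finitely many states and actions, Lipschitz rates and
continuous costs, the existence of an equilibrium in continuous time
follows from a sign condition on the faces of a cube and one passage to the
limit. The sign condition uses only the boundedness of the costs and the
fact that jump rates are non-negative.

The proof does not give an efficient algorithm, because the forward Bellman
equation amplifies errors in the guess. A natural question is whether
shooting over several short intervals can turn it into one.

\begin{thebibliography}{99}
\small

\bibitem{Av} Y.~Averboukh. Control theory approach to continuous-time
  finite state mean field games. arXiv:2103.07493, 2021.

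\bibitem{BWYZ} E.~Bayraktar, Z.~Wang, X.~Yu and K.~Zhang. Equilibrium for
  time-inconsistent mean field games: a systematic analysis by entropy
  regularization. arXiv:2605.14363, 2026.

\bibitem{CF} A.~Cecchin and M.~Fischer. Probabilistic approach to finite
  state mean field games. \emph{Appl. Math. Optim.}, 81:253--300, 2020.

\bibitem{DGG} J.~Doncel, N.~Gast and B.~Gaujal. Discrete mean field games:
  existence of equilibria and convergence. \emph{J. Dyn. Games},
  6(3):221--239, 2019. arXiv:1909.01209.

\bibitem{EFCK} Y.~Eich, C.~Fabian, K.~Cui and H.~Koeppl. Approximately
  solving continuous-time mean field games with finite state spaces.
  arXiv:2602.23174, 2026.

\bibitem{FXZ} Y.~Feng, Y.~Xiang and H.~Zhou. Discrete mean field games on
  finite graphs as initial value optimization. arXiv:2604.05685, 2026.

\bibitem{GMS10} D.~A. Gomes, J.~Mohr and R.~R. Souza. Discrete time, finite
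  state space mean field games. \emph{J. Math. Pures Appl.}, 93:308--328,
  2010.

\bibitem{GMS13} D.~A. Gomes, J.~Mohr and R.~R. Souza. Continuous time
  finite state mean field games. \emph{Appl. Math. Optim.}, 68:99--143,
  2013.

\bibitem{HS} P.~Hartman and G.~Stampacchia. On some non-linear elliptic
  differential-functional equations. \emph{Acta Math.}, 115:271--310, 1966.

\bibitem{HL} G.~Herzog and R.~Lemmert. An existence theorem for systems of
  boundary value problems. \emph{Proc. Amer. Math. Soc.}, 128:157--160,
  2000.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines. Large population
  stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
  certainty equivalence principle. \emph{Commun. Inf. Syst.},
  6(3):221--252, 2006.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games.
  \emph{Jpn. J. Math.}, 2(1):229--260, 2007.

\bibitem{MP} R.~D. McKelvey and T.~R. Palfrey. Quantal response equilibria
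  for normal form games. \emph{Games Econom. Behav.}, 10:6--38, 1995.

\bibitem{Mi} C.~Miranda. Un'osservazione su un teorema di Brouwer.
  \emph{Boll. Un. Mat. Ital. (2)}, 3:5--7, 1940.

\bibitem{SBR} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky. Markov--Nash
  equilibria in mean-field games with discounted cost.
  \emph{SIAM J. Control Optim.}, 56(6):4256--4287, 2018.

\bibitem{Wa} T.~Wa\.zewski. Sur un principe topologique de l'examen de
  l'allure asymptotique des int\'egrales des \'equations diff\'erentielles
  ordinaires. \emph{Ann. Soc. Polon. Math.}, 20:279--313, 1947.

\bibitem{YAB} J.~Yan, U.~Ayd{\i}n and T.~Ba\c{s}ar. Horizon-independent
  contraction for continuous-time discounted regularized mean-field games.
  arXiv:2608.27723, 2026.

\end{thebibliography}

\end{document}
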